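# Componentwise transient growth of accelerated first-order methods

Claude

*Autonomous unpublished manuscript*

Abstract— **We study how far individual entries of the error can grow under accelerated first-order methods. We consider quadratic problems whose Hessian is a regularized Laplacian of a $d$-dimensional torus with condition number $\kappa\ge2$, and take the worst case over the torus size and the initial condition. For fixed $d$, with rate-optimal parameters and a start from rest, the maximum-norm peak is of order $\kappa^{\max\{2,d\}/4}$ for Polyak's method and $\kappa^{(d-1)/8}$ for Nesterov's method. We then determine the cost of limiting this growth. To reduce the Euclidean error by a factor $\varepsilon\le1/2$, while the maximum norm grows by at most a factor $K\ge1$, the best Krylov method needs**
$$\Theta\Big(\sqrt\kappa\,\log(1/\varepsilon)+\min\{S,\sqrt{dS}\}\Big),\qquad S=\frac{\kappa\log^2(1/\varepsilon)}{\log(K/\varepsilon)}$$
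**iterations. The constants are absolute, and the lower bound covers adaptive methods such as conjugate gradients.**

Index Terms— **Acceleration, distributed optimization, heavy-ball method, Krylov methods, lower bounds, maximum norm, Nesterov's method, transient growth.**

## I. Introduction

First-order methods suit optimization over networks because each agent can often compute its entry of the gradient from the values of its neighbors. Momentum preserves this locality and lowers the iteration count from order $\kappa$ to order $\sqrt\kappa$, where $\kappa$ is the condition number.

The improvement comes with large transients. Samuelson, Mohammadi, and Jovanović [1] showed that, on quadratic problems, the Euclidean error of Polyak's and Nesterov's methods can grow by a factor of order $\sqrt\kappa$ before it decays. For Nesterov's method, starting from rest removes this growth [2, Thm. 3].

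Distributed optimization is one of the motivations in [1], and the numerical example there is the Laplacian of a chain. An agent in such a network experiences only its own entry of the error. A Euclidean bound does not prevent small errors at many sites from converging on one site. This suggests a question that the eigenvalues cannot settle: *how large can the error of a single agent become, and how much acceleration must be given up to keep it small?*

In this paper, we answer both parts for regularized Laplacians of large $d$-dimensional tori. We first find the growth exponents of the two methods in [1]. The $\sqrt\kappa$ law remains valid componentwise exactly when $d\le2$ for Polyak's method and $d\le3$ for Nesterov's. Starting Nesterov's method from rest keeps its peak bounded only when $d=1$.

Our main result is the optimal trade-off between iteration count and componentwise growth over all Krylov methods, up to absolute constants. For example, halving the Euclidean error without componentwise growth takes order $\min\{\kappa,\sqrt{d\kappa}\}$ iterations. Halving it in $O(\sqrt\kappa)$ iterations is possible exactly when the permitted growth $K$ satisfies $\log(2K)=\Omega(\min\{d,\sqrt\kappa\})$.

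Reference [3] found a maximum-norm peak of order $\sqrt\kappa$ for the heavy-ball method, and [4] reduced it by averaging. Those maximum-norm bounds concern diagonal Hessians, for which entries do not interact. The loss of maximum-norm stability for waves and difference schemes is classical [5]. Section III uses methods from that literature, and the rate $t^{(d-1)/4}$ in Lemma 3 is the lattice counterpart of the rate for diffusion waves in [6]. Dimension-dependent Jacobi polynomial iterations were introduced for gossip in [7] and related to a damped wave equation in [8]. These works give mean-square and weak-limit results for fixed $d$. The maximum-norm lower bound for value iteration in [9] uses a directed chain, which does not correspond to a symmetric Hessian. The constrained Chebyshev problem in [10] bounds the coefficients of the residual polynomial and does not involve a network. To our knowledge, neither the exponents nor the dimension-dependent trade-off below has appeared before.

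Section II describes the model. Section III treats Polyak's and Nesterov's methods, Section IV proves the trade-off, and Section V concludes.

## II. Motivation and background

Let $N$ be even, index the entries of $x$ by $v\in(\mathbb Z/N\mathbb Z)^d$, and define
$$(Wx)(v)=\frac1{2d}\sum_{j=1}^d\big(x(v+e_j)+x(v-e_j)\big).$$
We minimize $f(x)=\frac12(x-x^\star)^TQ(x-x^\star)$ with
$$Q=\frac{L+m}2\,I-\frac{L-m}2\,W,\qquad \kappa:=L/m\ge2. \tag{1}$$
The extreme eigenvalues of $Q$ are $m>0$ and $L$. For $d=1$, this is a periodic, regularized version of the Toeplitz example in [1]. We write $z^t:=x^t-x^\star$ and
$$\rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \eta:=\log\frac1\rho,\qquad \zeta:=\cosh\eta=\frac{\kappa+1}{\kappa-1}.$$
Note that $2/\sqrt\kappa\le\eta\le3/\sqrt\kappa$ and $\log\zeta\ge2/\kappa$.

Gradient descent with stepsize $2/(L+m)$ gives $z^t=(W/\zeta)^tz^0$, so it contracts the maximum norm. The accelerated methods are
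$$x^{t+2}=x^{t+1}+\beta(x^{t+1}-x^t)-\alpha\nabla f\big(x^{t+1}+\gamma(x^{t+1}-x^t)\big)$$
with the parameters in Table I.

| Method | $\alpha$ | $\beta$ | $\gamma$ | Rate |
|---|---|---|---|---|
| Polyak | $\frac4{(\sqrt L+\sqrt m)^2}$ | $\rho^2$ | $0$ | $\rho$ |
| Nesterov | $\frac4{3L+m}$ | $\frac{\sqrt{3\kappa+1}-2}{\sqrt{3\kappa+1}+2}$ | $\beta$ | $\hat\rho:=1-\frac2{\sqrt{3\kappa+1}}$ |

TABLE I: Rate-optimal parameters for quadratic problems, as used in [1].

We define the componentwise peak by
$$J:=\sup_{N,\,t,\,(z^0,z^1)\ne0}\ \frac{\|z^t\|_\infty}{\max\{\|z^0\|_\infty,\|z^1\|_\infty\}}.$$
The same supremum restricted to starts from rest, $z^1=z^0$, is denoted by $J_0$.

## III. Componentwise responses of accelerated methods

In this section, the constants implied by $\lesssim$ and $\asymp$ depend only on $d$.

### A. Reduction to Fourier coefficients

The symbol of $W$ is $w(\theta)=\frac1d\sum_j\cos\theta_j$. For a periodic function $h$, let $\hat h(v)$ be its Fourier coefficients and set $\|h\|_A:=\sum_v|\hat h(v)|$. For a real polynomial $p$, the matrix $p(W)$ is convolution with the coefficients of $p(w)$. Hence its induced norm satisfies
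$$\|p(W)\|_\infty\le\|p(w)\|_A,\quad\text{with equality if } N>2\deg p. \tag{2}$$
Lower bounds will come from Parseval's identity, which gives
$$\Big|\int_{[-\pi,\pi]^d}hg\Big|\le(2\pi)^d\,\|h\|_A\,\max_v|\hat g(v)|. \tag{3}$$

If $h$ is the Fourier transform of a measure on $\mathbb R^d$, let $\|h\|_B$ be the total variation of that measure. We use three standard facts; see [5] and [11, Chs. VIII–IX].

- **(F1)** The norm $\|\cdot\|_B$ is submultiplicative and invariant under translations and dilations. It satisfies $\|h\|_B\lesssim\sum_{|\sigma|\le d+1}\|\partial^\sigma h\|_{L^1}$. If $h$ is supported in a ball of radius one, then $\|h\|_A\lesssim\|h\|_B$.
- **(F2)** Let $a$ be smooth and compactly supported, and let $\omega$ be smooth and real with nonsingular Hessian on the support of $a$. Then $|\int a\,e^{i(t\omega-v\cdot\theta)}d\theta|\le C_{a,\omega}|t|^{-d/2}$ for all $v$.
- **(F3)** Let $\chi$ be smooth, radial, and compactly supported away from the origin. For $\lambda\ge0$, the Fourier transform of $\chi(\xi)e^{\pm i\lambda|\xi|}$ has supremum at most $C_\chi(1+\lambda)^{-(d-1)/2}$ and $L^1$ norm at most $C_\chi(1+\lambda)^{(d-1)/2}$.

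We write $T_t$ and $U_t$ for the Chebyshev polynomials of the first and second kind. The normalized Gegenbauer polynomials of the sphere $\mathbb S^{2d-1}$ are given by $G_0=1$, $G_1=x$, and
$$(t+2d-2)\,G_{t+1}=(2t+2d-2)\,x\,G_t-t\,G_{t-1},\qquad t\ge1. \tag{4}$$
They satisfy $G_t(1)=1$, and the kernel $G_t(\langle u,u'\rangle)$ is positive semidefinite on $\mathbb S^{2d-1}$. The next lemma is a direct consequence of this result of Schoenberg [12].

*Lemma 1:* For all $t\ge0$, $\|G_t(w)\|_A=1$.

*Proof:* The unit vectors $u(\theta)=d^{-1/2}(\cos\theta_j,\sin\theta_j)_{j=1}^d$ satisfy $\langle u(\theta),u(\theta')\rangle=w(\theta-\theta')$. Thus $G_t(w)$ is a positive definite function. Its Fourier coefficients are nonnegative and sum to $G_t(1)=1$. ∎

### B. Response matrices

Substituting Table I into the iteration gives
$$\text{Polyak: } z^{t+2}=2\rho Wz^{t+1}-\rho^2z^t,\qquad \text{Nesterov: } z^{t+2}=2\hat\rho\,Yz^{t+1}-\hat\rho^2Yz^t,$$
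where $Y:=(I+2W)/3$. The respective solutions are
$$z^{t+1}=\rho^t\big(U_t(W)z^1-\rho\,U_{t-1}(W)z^0\big), \tag{5a}$$
$$z^{t+1}=\hat\rho^{\,t}\big(R_t(Y)z^1+P_t(Y)(z^1-\hat\rho z^0)\big). \tag{5b}$$
Here, with $\mu_\pm$ the roots of $\mu^2-2y\mu+y$,
$$R_t(y):=\frac{\mu_+^t+\mu_-^t}2,\qquad P_t(y):=y\,\frac{\mu_+^t-\mu_-^t}{\mu_+-\mu_-}$$
are polynomials of degree at most $t$. We regard them as functions of $\theta$ through $y=(1+2w(\theta))/3$.

*Lemma 2:* For $t\ge1$, $\|U_t(w)\|_A\lesssim t^{\max\{1,d/2\}}$. For large $t$, uniformly in $\rho\in[0,1]$,
$$\|U_t(w)-\rho\,U_{t-1}(w)\|_A\gtrsim t^{\max\{1,d/2\}}.$$

*Proof:* For $d=1$, $U_t(\cos\theta)=\sum_{j=0}^te^{i(t-2j)\theta}$. For $d=2$, $U_t=(t+1)G_t$ and Lemma 1 applies. In both cases the norm is $t+1$. For $d\ge3$, we have $|U_t(w)|^2\le1/(1-w^2)$, which is integrable. At most $(2t+1)^d$ Fourier coefficients are nonzero, so Cauchy–Schwarz gives the upper bound.

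Let $h_t:=U_t(w)-\rho U_{t-1}(w)$. Its value at $w=-1$ shows that $\|h_t\|_A\ge t$. For $d\ge3$, write $w=\cos\omega$, so that
$$h_t=\operatorname{Im}(a\,e^{it\omega}),\qquad a:=\frac{e^{i\omega}-\rho}{\sin\omega},\qquad |a|\ge1.$$
Choose a point at which $w=0$ and no $\cos\theta_j$ vanishes. There, $\nabla^2\omega=\frac1d\operatorname{diag}(\cos\theta_j)$ is nonsingular. Let $\chi_0\ge0$ be a smooth bump supported near this point, and set $g:=\chi_0\,\bar a\,e^{-it\omega}$. By (F2),
$$\max_v|\hat g(v)|\lesssim t^{-d/2},\qquad \int h_tg=\frac1{2i}\int\chi_0|a|^2+O(t^{-d/2}).$$
These bounds are uniform because $a$ is affine in $\rho$. Now (3) gives $\|h_t\|_A\gtrsim t^{d/2}$. ∎

*Lemma 3:* For large $t$,
$$\|R_t\|_A\asymp t^{(d-1)/4},\qquad \|P_t\|_A\asymp t^{\max\{1,(d+1)/4\}}.$$

*Proof:* Let $\psi$ be a smooth, radially nonincreasing function that equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Set $\chi(\xi):=\psi(\xi)-\psi(2\xi)$.

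Near $\theta=0$, write $y=\cos^2\phi$ with $\phi\ge0$ small. Then $\mu_\pm=e^{\pm i\phi}\cos\phi$, and
$$R_t=\cos^t\phi\,\cos t\phi,\qquad P_t=\cos^t\phi\,\sin t\phi\,\cot\phi.$$
Put $\theta=r\xi$ with $1/4\le|\xi|\le4$, and let $c:=(3d)^{-1/2}$. Since $\sin^2\phi=\frac23(1-w)$, the ratio $\phi/r$ is analytic in $(r^2,\xi)$ and equals $c|\xi|$ at $r=0$. Thus there is a small dyadic $r_0$ such that, for $r\le r_0$,
$$e^{it\phi}\cos^t\phi=e^{ictr|\xi|}\,e^{tr^2F_r(\xi)},\qquad \cot\phi=\frac{1+r^2E_r(\xi)}{cr|\xi|}. \tag{6}$$
Here $F_r$ and $E_r$ are bounded in $C^{d+1}$, and $\operatorname{Re}F_r\le-2c'<0$, uniformly in $r$.

*Lower bounds.* Take $r=t^{-1/2}$ and $g:=\chi(\theta/r)\cos(ct|\theta|)$. By (F3), $\max|\hat g|\lesssim t^{-d/2-(d-1)/4}$. Uniformly on the support of $\chi$,
$$R_t=e^{-c^2|\xi|^2/2}\cos(c\sqrt t\,|\xi|)+o(1).$$
The Riemann–Lebesgue lemma gives $\int R_tg\asymp t^{-d/2}$, so (3) yields $\|R_t\|_A\gtrsim t^{(d-1)/4}$. The same argument with a sine applies to $P_t$, and $\cot\phi$ supplies an extra factor $\sqrt t$. Also, $P_t=t$ at $\theta=0$.

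*Upper bounds away from the origin.* The roots satisfy $|\mu_\pm|<1$ except at $\theta=0$ and $\theta=\theta_\pi:=(\pi,\dots,\pi)$. Outside neighborhoods of these points, $R_t$, $P_t$, and their derivatives decay exponentially in $t$, by the Cauchy integral formula for powers of the companion matrix.

Near $\theta_\pi$ the roots are smooth and distinct. One is close to $1/3$, and the other is $-e^{-u}$ with $u\asymp|\theta-\theta_\pi|^2$. Consider a fixed smooth amplitude, supported near $\theta_\pi$, times $e^{-tu}$. After dilation by $\sqrt t$, its derivatives up to order $d+1$ are bounded by a fixed Gaussian. By (F1), the products of $1-\psi(\theta/r_0)$ with $R_t$ and $P_t$ therefore have bounded $A$-norms.

*Upper bounds near the origin.* The functions $R_t$ and $P_t/t$ are trigonometric polynomials of degree at most $t$ and modulus at most one. Choose a dyadic $r_1\asymp1/t$. Bernstein's inequality and (F1) show that their products with $\psi(\theta/r_1)$ have bounded $A$-norms. For dyadic $r\in(r_1,r_0]$, (6), (F1), and (F3) give
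$$\|\chi(\theta/r)R_t\|_A+r\,\|\chi(\theta/r)P_t\|_A\lesssim(tr)^{(d-1)/2}e^{-c'tr^2}. \tag{7}$$
Summing over $r$ proves the claim, except for $R_t$ when $d=1$ and $P_t$ when $d=3$, where the sum loses a logarithm.

In these two cases, choose a dyadic $r_2\asymp t^{-1/2}$. The shells with $r>r_2$ contribute $O(1)$ and $O(t)$, respectively. Under the cutoff $\psi(\theta/r_2)$, subtract $\cos(ct|\theta|)$ from $R_t$, or $\sin(ct|\theta|)/(c|\theta|)$ from $P_t$. These are the Fourier transforms of uniform measures of mass $1$ and $t$ on the sphere of radius $ct$ in $\mathbb R$ and $\mathbb R^3$, respectively. They therefore contribute $O(1)$ and $O(t)$ under any dilate of $\psi$. By (6), the differences satisfy (7) with an additional factor $tr^2$. The sum of $tr^2$ over dyadic $r\le r_2$ is bounded, which completes the proof. ∎

### C. Transient growth analysis

*Theorem 1:* Fix $d\ge1$. For problem (1) with $\kappa\ge2$ and the parameters in Table I,

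(i) Polyak's method satisfies $J\asymp J_0\asymp\kappa^{\max\{2,d\}/4}$;

(ii) Nesterov's method satisfies $J\asymp\kappa^{\max\{4,d+1\}/8}$ and $J_0\asymp\kappa^{(d-1)/8}$.

*Proof:* For fixed $s\ge0$, both $\sup_t t^s\rho^t$ and $\sup_t t^s\hat\rho^{\,t}$ are $O(\kappa^{s/2})$. Together with (2), (5), and Lemmas 2 and 3, this gives the upper bounds on $J$.

Since $J\ge J_0\ge1$, the lower bounds need proof only for large $\kappa$. Take $t=\lceil\sqrt\kappa\rceil$ and $N>2t$. Lemma 2 with $z^1=z^0$ proves (i). Lemma 3 with $z^1=0$ proves the first part of (ii).

From rest, the symbol in (5b) is $\hat\rho^{\,t}(R_t+(1-\hat\rho)P_t)$. Lemma 3 gives $\|P_t\|_A\lesssim t\,\|R_t\|_A$ for large $t$, which yields the upper bound on $J_0$. For the lower bound, take $t=\lfloor\delta/(1-\hat\rho)\rfloor$ with $\delta=\delta(d)$ small. Then $(1-\hat\rho)\|P_t\|_A\le\frac12\|R_t\|_A$ and $\hat\rho^{\,t}\asymp1$. ∎

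*Remark 1:* The lower bounds are attained on tori of side $O(\sqrt\kappa)$. On a two-dimensional torus, Nesterov's method started from rest can thus amplify the largest entry by order $\kappa^{1/8}$, while the Euclidean error never exceeds its initial value.

## IV. Trade-off between acceleration and componentwise growth

We now allow any *Krylov method*, that is, any rule with
$$x^t\in x^0+\operatorname{span}\{Q^j\nabla f(x^0):0\le j<t\}.$$
Since $Q$ is a multiple of $\zeta I-W$, this is equivalent to
$$z^t=p(W)z^0,\qquad \deg p\le t,\qquad p(\zeta)=1. \tag{8}$$
The real polynomial $p$ may depend on all problem data. The class includes momentum methods started from rest, with any memory, restarts, or averaging. It also includes conjugate gradients.

For $0<\varepsilon\le1/2$ and $K\ge1$, let $t_\star(\kappa,d,\varepsilon,K)$ be the least $t$ for which some Krylov method guarantees
$$\|z^t\|_2\le\varepsilon\|z^0\|_2,\qquad \max_{s\le t}\|z^s\|_\infty\le K\|z^0\|_\infty$$
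for every even $N$ and every $z^0$. Set
$$\ell:=\log(1/\varepsilon),\qquad k:=\log(K/\varepsilon),\qquad S:=\kappa\ell^2/k.$$
In this section, all implied constants are absolute.

### A. Lower bound

The key step shows that a bound on the componentwise gain restricts $p$ in a complex neighborhood of $1$. The restriction strengthens with $d$ because a random walk leaves the $\ell_1$ ball of radius $t$ in $O(t+t^2/d)$ steps on average.

*Lemma 4:* Let $t\ge1$, $\deg p\le t$, $\|p(w)\|_A\le K$, and $\bar d:=\min\{t,d\}$. For $\vartheta\in\mathbb C$ with $|\vartheta|\le\bar d/(36t)$,
$$|p(\cos\vartheta)|\le K\exp\big(288\,t^2|\vartheta|^2/\bar d\,\big).$$

*Proof:* Let $X_n$ be simple random walk on $\mathbb Z^d$, started at $v$ with $\|v\|_1\le t$. Let $\tau$ be the first time that $\|X_n\|_1=t$. Put $H:=\lceil2t/d\rceil\le3t/\bar d$ and
$$h(v):=\sum_{j=1}^dh_1(v_j),\qquad h_1(a):=\begin{cases}a^2,&|a|\le H,\\ 2H|a|-H^2,&|a|>H.\end{cases}$$
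On the ball, $0\le h\le2Ht$, and at least $d/2$ coordinates satisfy $|v_j|\le H-1$. The second difference of $h_1$ equals $2$ at these coordinates and is nonnegative at the others. Hence, before time $\tau$, each increment $\Delta$ of $h(X_n)$ has conditional mean at least $1/2$. Also, $|\Delta|\le2H$.

For $0<s\le1/(32H^2)$, Hoeffding's lemma gives
$$\mathbb E\big[e^{-4s\Delta}\mid X_n\big]\le e^{-2s+32H^2s^2}\le e^{-s}.$$
Thus $\exp(sn-4s\,h(X_n))$, stopped at $\tau$, is a supermartingale, and
$$\mathbb E_v\,e^{s\tau}\le\Gamma:=e^{8Hts}.$$

It follows that $\varphi_\lambda(v):=\mathbb E_v\lambda^{-\tau}$ is analytic in $|\lambda|>e^{-s}$ and bounded there by $\Gamma$. This region contains the disk $|\lambda-1|\le s/2$. Let $W$ now act on $\mathbb Z^d$. The Markov property gives $W\varphi_\lambda=\lambda\varphi_\lambda$ on $\|v\|_1<t$. By induction, $W^j\varphi_\lambda=\lambda^j\varphi_\lambda$ on $\|v\|_1\le t-j$. Therefore
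$$|p(\lambda)|\,|\varphi_\lambda(0)|=|(p(W)\varphi_\lambda)(0)|\le K\Gamma.$$

In particular, $\log^+(|p(\lambda)|/K)\le\log(\Gamma/|\varphi_\lambda(0)|)$. Since $\varphi_1(0)=1$, Jensen's formula bounds the mean of the right-hand side over $|\lambda-1|=s/2$ by $\log\Gamma$. The left-hand side is subharmonic, and the Poisson kernel is at most $3$ on the concentric disk of half the radius. Hence
$$|p(\lambda)|\le K\Gamma^3\qquad\text{for }|\lambda-1|\le s/4.$$
For $\vartheta\ne0$, take $s=4|\vartheta|^2\le1/(36H^2)$ and use $|\cos\vartheta-1|\le|\vartheta|^2$. The case $\vartheta=0$ follows by continuity. ∎

To treat adaptive methods, we need one initial condition that is hard for all polynomials in both norms. Let
$$d\nu(\vartheta):=\frac{\eta\,d\vartheta}{\pi(\vartheta^2+\eta^2)},\qquad\vartheta\in\mathbb R,$$
be the harmonic measure of the upper half-plane seen from $i\eta$.

*Lemma 5:* For every $\kappa$, $d$, and $t$, there are an even $N$ and a vector $z^0$ with $\|z^0\|_\infty=1$ such that every real $p$ of degree at most $t$ satisfies
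$$\|p(W)z^0\|_\infty=\|p(w)\|_A,\qquad \int|p(\cos\vartheta)|^2d\nu\le2\,\frac{\|p(W)z^0\|_2^2}{\|z^0\|_2^2}.$$

*Proof:* Let $N=M^2$ with $M$ even, and let $z(v):=\rho^{\,(v_1+\dots+v_d)\bmod M}$. On functions of $v_1+\dots+v_d$, the matrix $T_j(W)$ averages the shifts by $\pm j$. Thus, as $M\to\infty$,
$$\frac{\langle z,T_j(W)z\rangle}{\|z\|_2^2}\to\rho^j=\int\cos(j\vartheta)\,d\nu,\qquad \|z\|_2^2\ge M\to\infty.$$

Form $z^0$ by overwriting $z$ on disjoint cubes of side $2t+1$, using one cube for each possible pattern of signs $\pm1$. For every $p$, some cube matches the signs of its convolution kernel. This proves the equality.

The number of modified entries does not depend on $M$, so the limits above also hold for $z^0$. Expanding $p^2$ in Chebyshev polynomials shows that the quadratic form $\|p(W)z^0\|_2^2/\|z^0\|_2^2$ converges to $\int|p(\cos\vartheta)|^2d\nu$. The limit is positive definite on a finite-dimensional space, so the inequality holds for large $M$. ∎

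*Proposition 1:* Let $t\ge1$, $0<\varepsilon\le1/2$, and $K\ge1$, and take $N$ and $z^0$ from Lemma 5. If a Krylov iterate satisfies $\|z^t\|_2\le\varepsilon\|z^0\|_2$ and $\|z^t\|_\infty\le K$, then
$$t\ge\frac\ell{2\eta},\qquad k\ge\min\{t,d\}\Big(\frac{\ell}{135\,\eta t}\Big)^2. \tag{9}$$

*Proof:* Let $g(\vartheta):=p(\cos\vartheta)$ with $p$ as in (8). Then $g(i\eta)=1$, and Lemma 5 gives $\int|g|^2d\nu\le2\varepsilon^2$ and $\|p(w)\|_A\le K$. The function $e^{it\vartheta}g(\vartheta)$ is bounded and analytic in the upper half-plane. Hence
$$e^{-\eta t}\le\int|g|\,d\nu\le\sqrt2\,\varepsilon\le\sqrt\varepsilon.$$
This is the first inequality, and it implies the second when $k>\bar d$.

Suppose that $k\le\bar d$, and set $b:=\sqrt{k\bar d}/(36t)$. The second inequality is equivalent to
$$\ell\le\frac{3\eta}b\cdot\frac{5k}4. \tag{10}$$
If $b\le\eta$, this holds because $\ell\le k$.

If $b>\eta$, consider the subharmonic function $\log^+(|g|/\varepsilon)$ on the upper half-disk of radius $b$. It equals $\ell$ at $i\eta$, and Lemma 4 bounds it by $5k/4$ on the arc. Seen from $i\eta$, the arc has harmonic measure $\frac4\pi\arctan(\eta/b)$. On the diameter, harmonic measure is dominated by $\nu$, by monotonicity in the domain. Using $\log^+u\le u^2/(2\mathrm e)$, we obtain
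$$\ell\le\frac1{\mathrm e}+\frac{4\eta}{\pi b}\cdot\frac{5k}4.$$
Since $\ell\ge\log2$, we have $\ell-1/\mathrm e\ge0.46\,\ell$, and (10) follows. ∎

### B. A matching algorithm

Consider the time-varying heavy-ball method with $x^1=x^0-\frac2{L+m}\nabla f(x^0)$ and
$$x^{t+1}=x^t+\beta_t(x^t-x^{t-1})-\frac{2(1+\beta_t)}{L+m}\nabla f(x^t),\qquad \beta_t:=\frac{t}{t+2d-2}\,\frac{G_{t-1}(\zeta)}{G_{t+1}(\zeta)}. \tag{11}$$
This is a Jacobi polynomial iteration of the kind studied in [7], with different indices. By (4),
$$z^t=G_t(W)z^0/G_t(\zeta).$$

Laplace's integral representation [13, Ch. 2] states that
$$G_t(\cosh b)=\mathbb E\,(\cosh b+Z\sinh b)^t, \tag{12}$$
where $Z$ has density proportional to $(1-u^2)^{d-2}$ on $[-1,1]$ for $d\ge2$, and is a uniform sign for $d=1$. Thus $G_t(\zeta)$ is the $t$th moment of a positive random variable with mean $\zeta$ and maximum $e^\eta$. It is increasing in $t$ and lies in $[\zeta^t,e^{\eta t}]$. By Lemma 1, the iterates of (11) satisfy
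$$\|z^t\|_\infty\le\|z^0\|_\infty/G_t(\zeta)\le\|z^0\|_\infty. \tag{13}$$

Next, we express long runs of gradient descent through short runs of (11). The idea is that of Carne's Chebyshev expansion [14], with $G_i$ in place of $T_i$. Let $I_s$ be the Markov chain with $I_0=0$ that moves from $0$ to $1$, and from $i\ge1$ moves down by one with probability $i/(2i+2d-2)$ and up by one otherwise. Then (4) gives
$$x^s=\mathbb E\,G_{I_s}(x). \tag{14}$$

*Lemma 6:* For $n\ge1$, $0\le s\le n$, and $t\ge0$,
$$\mathbb E\big[e^{\eta I_s};\,I_s>t\big]\le\exp\Big(2d+4n\eta^2-\frac{t^2}{16n}\Big).$$

*Proof:* We first note that $\Pr(Z\ge1/2)\ge e^{-2d}$. This is clear for $d=1$. For $d\ge2$, the density is at least $\frac12(7/16)^{d-2}$ on $[1/2,3/4]$.

By convexity, $\cosh 2b+Z\sinh 2b\ge e^{2bZ}$. So (12) gives $G_j(\cosh2b)\ge e^{-2d+jb}$ for $b\ge0$. Substituting $x=\cosh2b\le e^{2b^2}$ in (14) yields $\mathbb E\,e^{bI_s}\le e^{2d+2nb^2}$. The quantity in the lemma is therefore at most
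$$e^{-bt}\,\mathbb E\,e^{(b+\eta)I_s}\le\exp(2d+4n\eta^2+4nb^2-bt).$$
Take $b=t/(8n)$. ∎

### C. The optimal trade-off

*Theorem 2:* For problem (1) and all $\kappa\ge2$, $d\ge1$, $0<\varepsilon\le1/2$, and $K\ge1$,
$$t_\star(\kappa,d,\varepsilon,K)\asymp\sqrt\kappa\,\ell+\min\{S,\sqrt{dS}\}, \tag{15}$$
with absolute constants. The upper bound is attained by running gradient descent or (11) and returning an affine combination of the iterates. Its weights depend only on $(\kappa,d,\varepsilon,K)$.

*Proof:* Proposition 1 gives $t\gtrsim\sqrt\kappa\,\ell$ and $t^2\gtrsim S\min\{t,d\}$, which proves the lower bound.

For the upper bound, we may decrease $K$ so that $k\le\sqrt\kappa\,\ell$. This at most doubles the right-hand side of (15), and it ensures that $k\le S$. Set
$$a:=\lceil k\rceil\le2k,\qquad j:=\lceil9\kappa\ell^2/a^2\rceil,\qquad n:=aj\le11S,$$
$$q(x):=\frac{T_a(x^j)}{T_a(\zeta^j)}=\sum_{s=0}^nq_sx^s.$$
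Since $\operatorname{arccosh}(\zeta^j)\ge\sqrt{2j\log\zeta}\ge6\ell/a$, we have $T_a(\zeta^j)\ge\varepsilon^{-6}/2\ge16/\varepsilon$. The absolute values of the coefficients of $T_a$ sum to at most $(1+\sqrt2)^a\le e^a$. Hence
$$q(\zeta)=1,\qquad \max_{[-1,1]}|q|\le\frac\varepsilon{16},\qquad \sum_s|q_s|\le\frac{e^a\varepsilon}{16}\le\frac K4. \tag{16}$$
Run $n$ steps of gradient descent, and replace the last iterate by the affine combination with weights $q_s\zeta^s$. Its error is $q(W)z^0$, so $t_\star\le11S$.

To obtain the other bound, let
$$t:=\Big\lceil4\sqrt{n(2d+4n\eta^2+a)}\Big\rceil,\qquad \tilde q(x):=\sum_{s=0}^nq_s\,\mathbb E\big[G_{I_s}(x);\,I_s\le t\big].$$
Both $n\eta$ and $\sqrt{na}$ are $O(\sqrt\kappa\,\ell)$, so $t\lesssim\sqrt{dS}+\sqrt\kappa\,\ell$. Lemma 1 and (16) give $\|\tilde q(w)\|_A\le K/4$.

On $[-1,1]\cup\{\zeta\}$ we have $|G_i|\le e^{\eta i}$. By (14), (16), and Lemma 6, it follows that $|q-\tilde q|\le\varepsilon/16$ on this set. Thus $p:=\tilde q/\tilde q(\zeta)$ satisfies
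$$p(\zeta)=1,\qquad \max_{[-1,1]}|p|\le\varepsilon,\qquad \|p(w)\|_A\le K.$$
The polynomial $p$ is an affine combination of $G_i/G_i(\zeta)$ for $i\le t$. Run $t$ steps of (11) and replace the last iterate by this combination. The earlier iterates satisfy (13), so $t_\star\le t$. ∎

The same tools determine the cost of making every entry small.

*Proposition 2:* For problem (1) and $0<\varepsilon\le1/2$, the least number of iterations with which a Krylov method guarantees $\|z^t\|_\infty\le\varepsilon\|z^0\|_\infty$ for all even $N$ and all $z^0$ is of order
$$\sqrt\kappa\,\ell+\min\{\kappa\ell,\sqrt{d\kappa\ell}\}.$$
Method (11) attains this order for all $\varepsilon$ simultaneously.

*Proof:* On the instance of Lemma 5, the requirement forces $\max_{[-1,1]}|p|\le\|p(w)\|_A\le\varepsilon$. Proposition 1 then applies with $K=1$ and gives the lower bound.

By (13), the upper bound follows once $G_t(\zeta)\ge1/\varepsilon$. Let $n:=\lceil\kappa\ell\rceil$, so that $\zeta^n\ge\varepsilon^{-2}\ge1+1/\varepsilon$. Any $t\ge n$ suffices. So does any $t\ge4\sqrt{n(2d+4n\eta^2)}$, because (14) and Lemma 6 then give $\zeta^n\le G_t(\zeta)+1$. ∎

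Finally, an accelerated Euclidean guarantee that is uniform in the dimension forces an exponentially large peak.

*Proposition 3:* There are absolute constants $c,C>0$ with the following property. Let $0<\delta\le1$, $c_0\ge1$, and $\kappa\ge C/\delta^2$. Suppose that a Krylov method for problem (1) satisfies $\|z^t\|_2\le c_0\,\rho^{\delta t}\|z^0\|_2$ for all $t$, all even $N$, and all $z^0$. Then
$$\sup_{N,\,t,\,z^0\ne0}\frac{\|z^t\|_\infty}{\|z^0\|_\infty}\ge\frac{e^{c\delta^2d}}{2c_0}.$$

*Proof:* Let $K\ge1$ be the supremum, which we may assume is finite. Take
$$t:=d+\Big\lfloor\frac{2\log(2c_0)}{\delta\eta}\Big\rfloor,\qquad \varepsilon:=\rho^{\delta t/2}.$$
Then $c_0\rho^{\delta t}\le\varepsilon\le1/2$ and $\ell\le\log(2c_0)+\delta\eta d/2$. By (9),
$$\log K=k-\ell\ge\frac{\delta^2d}{270^2}-\frac{\delta\eta d}2-\log(2c_0).$$
For $C$ large, $\eta\le\delta/270^2$, and the claim follows. ∎

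*An example:* The classical bound for conjugate gradients [15] gives $\|z^t\|_2\le2\sqrt\kappa\,\rho^t\|z^0\|_2$. For $\kappa\ge C$, the worst-case componentwise peak of this method on (1) is therefore at least $e^{cd}/(4\sqrt\kappa)$. In particular, it has no bound in terms of the condition number alone.

## V. Concluding remarks

On large tori, the componentwise transients of accelerated methods depend on the dimension of the network as well as on the condition number. We determined the growth exponents of Polyak's and Nesterov's methods, and the optimal iteration count of Krylov methods under any limit on this growth.

Our numerical constants are not optimized. The instance in Lemma 5 uses a very large torus, and we do not know the smallest size that defeats all adaptive methods. It also remains to determine the trade-off for constant-coefficient methods with fixed memory, and for networks without translation invariance.
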